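# The propellant end of the Pareto front for low-thrust transfers about a nearly spherical rotating asteroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the least propellant needed for long low-thrust transfers about a uniformly rotating asteroid, in the limit where the size $\delta$ of its nonspherical gravity tends to zero. The limit differs from the Keplerian optimum. It is given by an explicit Hamilton-Jacobi-Bellman equation in two variables, which does not involve the shape of the asteroid. We assume nonzero oblateness, harmonics of arbitrarily high order, a spin rate outside a countable set, a thrust that is small but large compared with $\delta$, and a horizon long compared with $1/\delta$. For planar transfers about an equatorially symmetric asteroid the result includes the infinite horizon, and so gives the propellant coordinate of the utopian point. In three dimensions it holds for horizons up to $\exp(\delta^{-1/21})$, provided that secular drift does not carry the relevant orbits across the altitude constraints. As a consequence, the Hohmann transfer between circular equatorial orbits is beaten by a margin that does not vanish with $\delta$.

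## I. Introduction

Low-thrust trajectory design involves a trade between flight time and propellant, which is described by the Pareto front of these two objectives. Hamilton-Jacobi-Bellman (HJB) methods characterize such fronts globally and under state constraints [2]. In [1] the authors apply this approach to a spacecraft confined to a spherical shell about a rotating asteroid. Their construction starts from the utopian point, whose propellant coordinate is the least consumption over all flight times. This end of the front is hard to compute, since the grid has nine dimensions and an economical transfer lasts for many revolutions.

For a spherical body the time-free problem is classical [3]. Rigorous results on averaging and on fuel-optimal extremals are given in [4], [5]. Nonspherical gravity is known to be useful as well: natural precession is exploited in [6], capture into resonance is proposed as a control method in [7], and in [8] the 1:1 ground-track resonance of Vesta is used for transfer design. To our knowledge, the least cost over all such manoeuvres has not been determined.

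We determine it in the limit of a nearly spherical asteroid, under the assumptions listed in the abstract. Let $E$ be the Kepler energy, $h$ the angular momentum about the spin axis and $\omega$ the spin rate. The limiting velocity increment is the distance defined by

$$\max\Big\{N(\partial_EV,\partial_hV),\ \frac{|\partial_hV|}{\omega}\,N(1,-\omega)\Big\}=1,$$

where $N$ is the elementary function (III.2). The first term describes ordinary impulses. The second describes thrust applied while the spacecraft is locked in resonance. The other orbital elements drop out, because resonances allow eccentricity and inclination to be exchanged at vanishing cost. The precise statement is Theorem III.1.

Several ingredients come from earlier work. Transport along a resonance is the idea of [7]. The pendulum model of a resonance and its second averaging are classical, as is Poincaré's observation that dense resonances obstruct first integrals [9], [10]. The lower bound uses the relation between the total size of the jumps in a pseudo-orbit and Lipschitz first integrals [11], [12], together with normal forms [13] and KAM theory [14]. What is new is that the resulting upper and lower bounds coincide, and their common value.

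Section II sets up the model. Section III introduces the limiting value function and proves convergence to it. Section IV evaluates the limit for polar orbits and compares it with the Hohmann transfer. Section V discusses what remains open.

## II. Modeling

### A. Spacecraft equations of motion

We take the gravitational parameter to be one. The asteroid rotates about $e_z$ at the rate $\omega>0$. In the body-fixed frame the potential energy per unit mass is $-1/|q|+\delta W(q)$, where

$$W(q)=\sum_{l\ge2}\sum_{|m|\le l}w_{lm}\,|q|^{-l-1}\,Y_{lm}(q/|q|)$$

is real and converges for $|q|>R$. The terms with $m=0$ are called zonal, and $w_{20}$ is proportional to the oblateness $J_2$.

**Assumption II.1.** $w_{20}\ne0$, and there are nonzero coefficients $w_{lm}$ with $|m|$ arbitrarily large.

A sphere carrying two equal point masses at opposite ends of an equatorial diameter is an example.

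Let $v=\dot q$, let $p=v+\omega e_z\times q$ be the inertial velocity, and let $x=(q,p)$ be the state. Set

$$E=\tfrac12|p|^2-\frac1{|q|},\qquad h=(q\times p)\cdot e_z,\qquad \mathcal J_\delta=E-\omega h+\delta W .$$

With thrust acceleration $u$, the dynamics are

$$\dot q=\partial_p\mathcal J_\delta,\qquad \dot p=-\partial_q\mathcal J_\delta+u. \tag{II.1}$$

In particular, the Jacobi function satisfies $\dot{\mathcal J}_\delta=v\cdot u$. The uncontrolled flow is denoted by $\Phi^t_\delta$.

We write $a=-1/(2E)$, $e$, $i$ and $n=a^{-3/2}$ for the semi-major axis, eccentricity, inclination and mean motion. For $0<e<1$ and $0<i<\pi$, the Delaunay actions $L=\sqrt a$, $G=L\sqrt{1-e^2}$ and $h=G\cos i$ are conjugate to the mean anomaly $\psi$, the argument of periapsis $g$ and the node $\Omega$.

For $\varphi\in\mathbb T^2$, let $\Gamma_\varphi$ advance the mean anomaly by $\varphi_1$ and rotate the state by $\varphi_2$ about $e_z$. This action is real analytic, also at circular and equatorial states, and $\Phi_0^t=\Gamma_{(nt,-\omega t)}$. Averages over it are denoted by $\langle\cdot\rangle$.

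### B. State constraints

As in [1], the position must remain in a shell

$$\mathcal K=\{q:\rho_{\min}\le|q|\le\rho_{\max}\},\qquad R<\rho_{\min}<\rho_{\max}.$$

The initial and target states are taken in the connected set $\mathcal O$ of states whose Kepler ellipse lies in the interior of $\mathcal K$:

$$\mathcal O=\{E<0,\ e<e_*(a)\},\qquad e_*(a)=\min\Big\{1-\frac{\rho_{\min}}a,\ \frac{\rho_{\max}}a-1\Big\}.$$

Let $\pi(x)=(E,h)$ and

$$\mathcal D=\pi(\mathcal O)=\{\rho_{\min}<a<\rho_{\max},\ h^2\le a\}.$$

Among the orbits with given $(E,h)$, the equatorial ones have the largest eccentricity, namely $\sqrt{1-h^2/a}$. Let $\mathcal D_0\subset\mathcal D$ be the set where this number is less than $e_*(a)$. It has a prograde component $\mathcal D^+$ and a retrograde component $\mathcal D^-$.

The *secular flow* is the Hamiltonian flow of $W_0=\langle W\rangle$. It conserves $E$ and $h$ and depends only on the zonal harmonics.

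**Definition II.1.** A state is *safe* if its forward secular trajectory stays in a compact subset of $\mathcal O$.

For every $W$, all states over $\mathcal D_0$ are safe, because there the whole level set of $\pi$ is a compact subset of $\mathcal O$. If $J_2$ is the only zonal harmonic, then [15]

$$W_0=\mathrm{const}\cdot w_{20}\,L^{-3}\big(G^{-3}-3h^2G^{-5}\big). \tag{II.2}$$

In that case $G$ is conserved and every state of $\mathcal O$ is safe.

Besides this *spatial problem*, we consider the *planar problem*, which is the case simulated in [1]. There $W$ is even in $q_3$, and $q_3=p_3=u_3=0$. The set $\mathcal O$ is replaced by its prograde or its retrograde equatorial part, and $\mathcal D$ by the corresponding $\mathcal D^\pm$. Each level set of $\pi$ is then a single $\Gamma$-orbit.

### C. Resonances

A *resonance* is a surface $S=\{x\in\mathcal O:n=\omega m/k\}$, with $k,m$ coprime positive integers. On $S$ the flow $\Phi_0$ has period $P=2\pi k/\omega$, and we set

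$$\overline W(x)=\frac1P\int_0^PW(\Phi_0^tx)\,dt .$$

The function $\overline W(\Gamma_\varphi x)$ depends on $\varphi$ only through $k\varphi_1+m\varphi_2$.

**Definition II.2.** In the spatial problem, $S$ is *active* if the Poisson bracket $\{W_0,\langle\overline W^2\rangle\}$ in the variables $(g,G)$ is not identically zero on $S$. In the planar problem, $S$ is active if $\overline W\not\equiv W_0$ on $S$. The spin rate is *nondegenerate* if the semi-major axes of the active resonances are dense in $(\rho_{\min},\rho_{\max})$ and the synchronous radius $\omega^{-2/3}$ differs from $\rho_{\min}$ and $\rho_{\max}$.

An active resonance has $\overline W\not\equiv W_0$ in the spatial problem too.

**Lemma II.1.** Under Assumption II.1, all but countably many spin rates are nondegenerate.

The proof is in Appendix I.

## III. Optimal Control Problem

### A. Pareto optimality

The fraction of the initial mass consumed by a control is $1-\exp(-\Delta v/v_{\rm exhaust})$, where $\Delta v=\int|u|\,dt$. We therefore use $\Delta v$ as the cost. For $x_0,x_1\in\mathcal O$ and $t_f\in(0,\infty]$, let

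$$F_{\delta,\varepsilon}(x_0,x_1;t_f)=\inf\int|u|\,dt .$$

The infimum is over measurable controls with $|u|\le\varepsilon$ that steer (II.1) from $x_0$ to $x_1$ in a finite time at most $t_f$, with $q(t)\in\mathcal K$ throughout. The Pareto optimal values lie on the graph of this nonincreasing function of $t_f$. Its value at $t_f=\infty$ gives the propellant coordinate of the utopian point.

We study the limit

$$\delta\to0,\qquad \varepsilon\to0,\qquad \varepsilon/\delta\to\infty,\qquad \delta\,t_f\to\infty. \tag{III.1}$$

Constant factors in $\varepsilon$ play no role in (III.1). The results therefore also hold for a bound on the thrust force, as in [1], if the ratio of wet to dry mass is fixed and large enough for the transfer.

The time scale $1/\delta$ is the right threshold. Replacing $u$ by $u-\delta\nabla W$ turns any transfer into one about a spherical body, at an extra cost $O(\delta t_f)$. Hence nothing is gained over the Keplerian optimum when $\delta t_f\to0$.

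### B. Limiting value function

For $b=(E,h)\in\mathcal D$, let $N(b,\alpha,\beta)$ be the supremum of $|\alpha p+\beta e_z\times q|$ over the states of $\mathcal O$ with $\pi(x)=b$. With $r=|q|$,

$$|\alpha p+\beta e_z\times q|^2\le\alpha^2(2E+2/r)+2\alpha\beta h+\beta^2r^2,$$

and equality holds on the equator. The right side is convex in $r$, and the line of apsides can be placed in the equator without changing $b$ or $e$. Thus

$$N(b,\alpha,\beta)^2=\max_{r=a(1\pm\bar e)}\Big[\alpha^2\Big(2E+\frac2r\Big)+2\alpha\beta h+\beta^2r^2\Big], \tag{III.2}$$

where $\bar e=\min\{e_*(a),\sqrt{1-h^2/a}\}$. The same formula holds in the planar problem. Note that $N(b,1,-\omega)$ is the supremum of $|v|$ over $b$. We define

$$H(b,\alpha,\beta)=\max\Big\{N(b,\alpha,\beta),\ \frac{|\beta|}\omega N(b,1,-\omega)\Big\}. \tag{III.3}$$

This function is continuous on $\overline{\mathcal D}\times\mathbb R^2$. It is a norm in $(\alpha,\beta)$, except at the point $b_s$ representing the synchronous circular equatorial orbit, where $v\equiv0$.

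**Definition III.1.** A *subsolution* on a relatively open set $\mathcal B\subset\mathcal D$ is a continuous function $V:\mathcal B\to\mathbb R$ that is locally Lipschitz in the interior of $\mathcal B$ and satisfies $H(b,\nabla V(b))\le1$ almost everywhere. We set

$$D(b_0,b_1)=\sup\{V(b_1)-V(b_0):V\text{ is a subsolution on }\mathcal D\},$$

and define $D^\pm$ in the same way on $\mathcal D^\pm$.

These distances depend only on $\omega$ and the shell. From now on $\omega$ is nondegenerate and $b_j=\pi(x_j)$.

**Lemma III.1.** Let $V$ be a subsolution on $\mathcal D$ or $\mathcal D^\pm$, and let $\eta>0$. There is a function $V_1$, smooth near the closure of that domain, such that $H(b,\nabla V_1)\le1+\eta$ on the closure and $|V_1-V|\le\eta$ at $b_0$ and $b_1$. On $\mathcal D^\pm$ one can also arrange that $\omega\,\partial_EV_1+\partial_hV_1=0$ near the arc $h^2=a$ of circular orbits.

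The next lemma replaces the energy by an almost conserved function, which is flat across the resonant zones.

**Lemma III.2.** Let $\mathcal N$ be a compact $\Gamma$-invariant set of elliptic states with periapsis greater than $R$, and let $\eta>0$. For small $\delta$ there is a Lipschitz function $E_\delta$ on $\mathcal N$ with $|E_\delta-E|\le\eta$ and the following property. Along any solution of (II.1) in $\mathcal N$, for almost every $t$, there is $\theta\in[0,1]$ with

$$|\dot E_\delta-\theta\,p\cdot u|\le\eta|u|+r_\delta,\qquad r_\delta=\exp(-2\delta^{-1/21}).$$

In the planar problem one can take $r_\delta=0$ if $\mathcal N$ contains no circular orbit.

These lemmas are proved in Appendices II and III.

**Proposition III.1.** Let $\delta,\varepsilon\to0$. In the spatial problem, $\liminf F_{\delta,\varepsilon}(x_0,x_1;t_f)\ge D(b_0,b_1)$ if $t_f\le\exp(\delta^{-1/21})$. In the planar problem, $\liminf F_{\delta,\varepsilon}(x_0,x_1;\infty)\ge D^\pm(b_0,b_1)$.

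*Proof.* Take a subsolution $V$ and let $V_1$ be given by Lemma III.1. Let $\mathcal N$ be the set of states whose ellipse lies in a slightly wider closed shell. By (III.3) and continuity, we can choose it so that

$$|\alpha p+\beta e_z\times q|\le1+2\eta,\qquad |\beta||v|/\omega\le1+2\eta \tag{III.4}$$

whenever $x\in\mathcal N$ and $(\alpha,\beta)=\nabla V_1(b)$ with $b$ close enough to $\pi(x)$.

For small $\delta$ and $\varepsilon$, every admissible transfer stays in $\mathcal N$. Otherwise a sequence of first exit points would converge to some $y\in\partial\mathcal N$, and the continuations would converge to the free motion $\Phi_0^ty$ on bounded time intervals. This motion would either stay in $\mathcal K$ for a full Kepler period or pass through $x_1$. In both cases the ellipse of $y$ would lie in $\mathcal K$, contradicting $y\in\partial\mathcal N$.

Apply Lemma III.2 with a tolerance $\eta'\ll\eta$, and put

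$$b_\delta=\big(E_\delta,\ (E_\delta-\mathcal J_\delta)/\omega\big),\qquad(\alpha,\beta)=\nabla V_1(b_\delta).$$

Then $b_\delta=\pi(x)+O(\eta'+\delta)$. Since $p-v=\omega e_z\times q$,

$$\begin{aligned}\frac d{dt}V_1(b_\delta)&=\Big(\alpha+\frac\beta\omega\Big)\dot E_\delta-\frac\beta\omega\,v\cdot u\\&=\Big[\theta\,(\alpha p+\beta e_z\times q)-(1-\theta)\frac\beta\omega v\Big]\cdot u+O(\eta'|u|+r_\delta).\end{aligned}$$

The bracket is a convex combination of the two vectors bounded in (III.4). Integration gives

$$V(b_1)-V(b_0)-3\eta\le(1+3\eta)\int|u|\,dt+Cr_\delta t_f .$$

This proves the spatial statement.

In the planar problem, $\alpha+\beta/\omega$ vanishes near the circular orbits. Apply Lemma III.2 to $\mathcal N$ with a smaller invariant neighbourhood of these orbits removed, and extend $E_\delta-E$ to a Lipschitz function bounded by $\eta'$. On the removed set, $\dot E_\delta$ has coefficient zero and the computation holds with $\theta=0$. The term $Cr_\delta t_f$ is now absent. ∎

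### C. Construction of trajectories

Write $F_\delta^\Lambda(x,y)=F_{\delta,\Lambda\delta}(x,y;\Lambda/\delta)$ and define

$$d(x,y)=\lim_{\Lambda\to\infty}\limsup_{\delta\to0}F^\Lambda_\delta(x,y),\qquad U(x)=d(x_0,x).$$

By concatenation, $d$ satisfies the triangle inequality. By monotonicity in $\varepsilon$ and $t_f$, in the limit (III.1) we have

$$\limsup F_{\delta,\varepsilon}(x_0,x_1;t_f)\le U(x_1). \tag{III.5}$$

We will show that $U$ is a subsolution over safe states. Transfers are assembled from steps of the following kind.

**Lemma III.3.** Let $\mathcal Q\subset\mathcal O$ be compact and let $0<t_-<t_+$. There is $C$ such that the following holds for each $\eta>0$. If $x\in\mathcal Q$, $t\in[t_-,t_+]$, and $\delta$, $\xi\in\mathbb R^3$, $\zeta\in\mathbb R^6$ are small, then $x$ can be steered within $\mathcal K$ to $\Phi_\delta^t(x)+(0,\xi)+\zeta$ in time $t$, with

$$\int|u|\le(1+\eta)|\xi|+C|\zeta|,\qquad|u|\le C_\eta(|\xi|+|\zeta|).$$

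*Proof.* Apply $u=\xi/\sigma$ during the last $\sigma$ units of time. The endpoint is $\Phi^t_\delta(x)+(0,\xi)+O(\sigma|\xi|)$. Add to the path $q(\cdot)$ the cubic polynomial that has zero initial value and derivative and corrects the final position and velocity. Its $C^2$ norm is $O(|\zeta|+\sigma|\xi|)$. By (II.1), $u$ is a Lipschitz function of $(q,\dot q,\ddot q)$, so it changes by the same order. Now take $\sigma$ small. ∎

**Lemma III.4.** Let $\mathcal Q\subset\mathcal O$ be compact. There is $C$, independent of $W$, such that for each $\eta>0$ there are $\Lambda,\delta_0>0$ with

$$F^\Lambda_\delta(x,\Gamma_\varphi y)\le|\xi|+C|\zeta|+\eta$$

whenever $\delta<\delta_0$, $\varphi\in\mathbb T^2$, and the segment from $x$ to $y=x+(0,\xi)+\zeta$ lies in $\mathcal Q$.

*Proof.* We may take $\eta$ small. Let $M=\lceil\eta/\delta\rceil$ and $\lambda\in[0,\eta]$. For $0\le j\le M$, let $z_j$ be the state $x+\frac jM(y-x)$ with its momentum multiplied by $1+\lambda\sin(\pi j/M)$. Let $P_j$ be its Kepler period, and set

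$$t_j=P_0+\dots+P_{j-1},\qquad y_j=\Gamma_{(0,-\omega t_j)}z_j .$$

Up to a rotation, $y_{j+1}-\Phi_\delta^{P_j}(y_j)$ equals $z_{j+1}-z_j+O(\delta)$, which is $\big((0,\xi)+\zeta+O(\eta)\big)/M$. Lemma III.3 joins these points at total cost at most $|\xi|+C|\zeta|+O(\eta)$. For fixed $\eta$, the thrust is $O(\delta)$ and the time is $O(1/\delta)$. For small $\delta$, the constant $C$ can be bounded in terms of the unperturbed force.

Add a last step of duration $t'\in[P_M,2P_M)$, with $nt'\equiv\varphi_1$, and correct its $O(\delta)$ error. The endpoint is $\Gamma_{(\varphi_1,-\omega(t_M+t'))}y$. As $\lambda$ runs from $0$ to $\eta$, the time $t_M$ increases continuously by at least $c\eta M$, which tends to infinity. Hence some $\lambda$ gives the rotation angle $\varphi_2$. Rescaling $\eta$ completes the proof. ∎

It follows that $U(x_0)=0$, that $U$ is finite, locally Lipschitz and $\Gamma$-invariant, and that for small $\xi$

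$$|U(x+(0,\xi))-U(x)|\le|\xi|. \tag{III.6}$$

In the spatial problem, over an interior point $b$ of $\mathcal D$, we can therefore regard $U$ as a function on the annulus

$$\mathcal R_b=\{(g,G):|h|<G<L,\ e<e_*(a)\}.$$

**Proposition III.2.** Let $E_*$ be the energy of an active resonance of the spatial problem. For almost every $h$, the gradient of $U$ on $\mathcal R_{(E_*,h)}$ vanishes at almost every safe point.

*Proof.* We first show that coasting close to the resonance produces a one-parameter family of Hamiltonian motions at no cost. We then show that $U$ is constant along them.

*Step 1: coasting.* Write $L=L_*+\sqrt\delta\,I$ and $z=(g,\Omega,G,h)$. Let $X(\psi,z)$ be the Hamiltonian vector field of $\overline W(\psi,\cdot)$ in the variables $z$, and let $\kappa=3L_*^{-4}$. Integrating the Delaunay equations over the time $P$, for bounded $I$, gives the map $\Phi_\delta^P$:

$$\begin{aligned}\psi^+&=\psi-\sqrt\delta\,P\kappa I+O(\delta),\\ I^+&=I-\sqrt\delta\,P\,\partial_\psi\overline W+O(\delta),\\ z^+&=z+\delta P\,X(\psi,z)+O(\delta^{3/2}).\end{aligned}$$

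The quantity $\mathcal E=\kappa I^2/2-\overline W$ changes by $O(\delta)$ per step, since the terms of order $\sqrt\delta$ cancel.

Fix $s>0$ with $s\max_{\mathcal K}|W|<1/2$. Start at $(\psi_0,z_0)$ with $I>0$ and $\mathcal E=1/s$, and make $\lfloor\tau/(\delta P)\rfloor$ steps, where $\tau$ is small. By induction, throughout these steps $z=z_0+O(\tau)$ and $\mathcal E=1/s+O(\tau)$, and therefore

$$I=I_0(\psi)+O(\tau),\qquad I_0(\psi)=\sqrt{2\big(1/s+\overline W(\psi,z_0)\big)/\kappa}.$$

Let $Z$ be the mean of $X(\cdot,z_0)$ with weight $1/I_0$. There is a periodic function $B(\psi)$ with $\kappa I_0B'=X(\cdot,z_0)-Z$. The increment of $z+\sqrt\delta B(\psi)$ in one step is $\delta P\,(Z+O(\tau+\sqrt\delta))$. At the end of the coast we thus have

$$z=z_0+\tau Z+O(\tau^2+\sqrt\delta).$$

Applying Lemma III.4 at both ends gives $U(z_0+\tau Z)\le U(z_0)+O(\tau^2)$ on $S$.

The vector $Z$ is a positive multiple of the Hamiltonian vector field at $z_0$ of

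$$A_s=\frac2s\Big\langle\sqrt{1+s\overline W}-1\Big\rangle=W_0-\frac s4\langle\overline W^2\rangle+O(s^2).$$

This function is independent of $\Omega$, so its flow conserves $h$. Along that flow the Lipschitz function $U$ has nonpositive upper right derivative everywhere. Hence $U$ is nonincreasing along every trajectory of $A_s$ in the annulus, and constant along the periodic ones.

*Step 2: recurrence.* By analyticity, for almost every $h$ we have $\{W_0,\langle\overline W^2\rangle\}\ne0$ almost everywhere on the annulus. Fix such an $h$. The circular states over $(E_*,h)$ form one $\Gamma$-orbit, and so do the equatorial ones, so $W_0$ takes at most two values on them. By Sard's theorem and the coarea formula, almost every point of the annulus lies on a regular level of $W_0$ different from these two values.

Consider such a point which is safe, at which $U$ is differentiable and at which the bracket is nonzero. Its secular trajectory stays in a compact part of a regular level curve in the annulus, so it is periodic. The trajectory of $A_s$ through the same point is then periodic for all small $s$. By Step 1, $\{U,A_s\}=0$ at this point for all small $s>0$. Consequently

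$$\{U,W_0\}=\{U,\langle\overline W^2\rangle\}=0 .$$

The two Hamiltonian vector fields are independent there, so the gradient of $U$ vanishes. ∎

**Proposition III.3.** In the spatial problem, let $\mathcal B\subset\mathcal D$ be relatively open and suppose that all states of $\mathcal O$ over $\mathcal B$ are safe. In the planar problem, let $\mathcal B=\mathcal D^\pm$. Then $U=V\circ\pi$ over $\mathcal B$, where $V$ is a subsolution on $\mathcal B$.

*Proof.* In the spatial problem, Proposition III.2 shows that $U$ is constant on $\mathcal R_b$ for a dense set of $b\in\mathcal B$. Two points of $\mathcal R_b$ also belong to $\mathcal R_{b'}$ for $b'$ near $b$. By continuity, $U$ is constant on $\mathcal R_b$, and hence on the whole fibre of $\pi$, for every interior point $b$. When $h^2=a$, and always in the planar problem, the fibre is a single $\Gamma$-orbit. Thus $U=V\circ\pi$.

The map $\pi$ has a continuous section, and it has smooth local sections over the interior. Therefore $V$ is continuous, and locally Lipschitz in the interior. Since $\partial_p(V\circ\pi)=\partial_EV\,p+\partial_hV\,e_z\times q$, inequality (III.6) gives $N(b,\nabla V)\le1$ almost everywhere.

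It remains to bound the second term of (III.3), which we do by thrusting while locked in resonance. On an active resonance $S$ of energy $E_*$,

$$\Phi_\delta^P(x)=x+\delta P\,Y(x)+O(\delta^2)$$

with $Y$ smooth. Conservation of $\mathcal J_\delta$ gives $d\mathcal J_0(Y)=0$, and the mean rate of change of the energy is

$$\mu(x):=dE(Y)=-n\,\partial_{\varphi_1}\overline W(\Gamma_\varphi x)\big|_{\varphi=0}.$$

Call $x\in S$ *good* if $p\cdot v\ne0$ and $\overline W$ is not constant on the $\Gamma$-orbit of $x$. We have $p\cdot v=2E+2/|q|-\omega h$, and $\overline W-W_0$ is analytic and not identically zero. Hence for almost every $h$ the good states are dense in the fibre over $(E_*,h)$.

Let $x$ be good. On its $\Gamma$-orbit, $\mu$ is a nonzero function of $k\varphi_1+m\varphi_2$ with mean zero. By rotating $x$ about $e_z$ we can therefore give $\mu$ either sign, without changing $|v|$, $p\cdot v$ or $\pi(x)$. Near the rotated state put

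$$\xi=-\frac{\mu\,v}{p\cdot v}.$$

The field $Y+(0,\xi)$ is tangent to $S$, because $\mu+p\cdot\xi=0$. Let $\gamma$ be its integral curve from that state. The points $y_j=\gamma(j\delta P)$ satisfy

$$y_{j+1}=\Phi^P_\delta(y_j)+(0,\delta P\,\xi(y_j))+O(\delta^2).$$

Lemma III.3 gives $d(\gamma(0),\gamma(\tau))\le\int_0^\tau|\xi|$ for small $\tau>0$.

Along $\gamma$ the energy is constant, so $\omega\,dh/d\tau=-v\cdot\xi$. As $\xi$ is parallel to $v$, we get $|dh/d\tau|=|v||\xi|/\omega$, and either sign is available. Thus $|\partial_hV|\,|v|\le\omega$ wherever $V(E_*,\cdot)$ is differentiable. Taking the supremum over good states and integrating,

$$|V(E_*,h')-V(E_*,h)|\le\int_h^{h'}\frac{\omega\,dh''}{N((E_*,h''),1,-\omega)}$$

on every segment in the interior of $\mathcal B$ with $h<h'$. Both sides are continuous in $E_*$, and the active resonances are dense. The inequality therefore holds for all energies. ∎

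We can now prove the main result.

**Theorem III.1.** Let Assumption II.1 hold and let $\omega$ be nondegenerate, which excludes at most countably many values. Let $x_0,x_1\in\mathcal O$ and consider the limit (III.1).

1. In the planar problem, with $t_f=\infty$ allowed,
$$F_{\delta,\varepsilon}(x_0,x_1;t_f)\to D^\pm(b_0,b_1).$$
2. In the spatial problem, let $t_f\le\exp(\delta^{-1/21})$. Suppose that all states of $\mathcal O$ over a relatively open set $\mathcal B\subset\mathcal D$ are safe, and that
$$D(b_0,b_1)<\inf_{b\in\mathcal D\setminus\mathcal B}D(b_0,b), \tag{III.7}$$
with $\inf\emptyset=\infty$. Then
$$F_{\delta,\varepsilon}(x_0,x_1;t_f)\to D(b_0,b_1).$$

Such a set $\mathcal B$ exists for all $x_0,x_1$ if $J_2$ is the only zonal harmonic. For arbitrary zonal harmonics one can take $\mathcal B=\mathcal D_0$, and (III.7) then holds at least when $b_0\in\mathcal D_0$ and $b_1$ is close to $b_0$.

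*Proof.* The lower bounds are Proposition III.1. In the planar problem, Proposition III.3 gives $U(x_1)=V(b_1)-V(b_0)\le D^\pm(b_0,b_1)$, and (III.5) completes the proof.

In the spatial problem, Proposition III.1 applied to $F^\Lambda_\delta$ gives $U(x)\ge D(b_0,\pi(x))$. In particular $D$ is finite. Choose $d_*$ strictly between the two sides of (III.7), and note that $b_0,b_1\in\mathcal B$. With $V$ from Proposition III.3, define

$$\hat V=\min\{V,d_*\}\ \text{ on }\mathcal B,\qquad \hat V=d_*\ \text{ on }\mathcal D\setminus\mathcal B.$$

The function $D(b_0,\cdot)$ is a supremum of continuous functions, so $\{D(b_0,\cdot)>d_*\}$ is relatively open. This set contains $\mathcal D\setminus\mathcal B$, and $\hat V=d_*$ on it. Hence $\hat V$ is a subsolution on all of $\mathcal D$, with $\hat V(b_0)=0$. It follows that $\hat V(b_1)\le D(b_0,b_1)<d_*$, so $U(x_1)\le D(b_0,b_1)$. Now apply (III.5).

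The sets $\mathcal B=\mathcal D$ and $\mathcal B=\mathcal D_0$ in the last assertions are justified in Section II-B. For $b_0\in\mathcal D_0$, the right side of (III.7) is positive, because a small multiple of $|b-b_0|$ is a subsolution. The left side tends to zero as $b_1\to b_0$, because it is at most $V(b_1)$. ∎

For an asteroid whose zonal field is dominated by its oblateness, the formula is nearly exact for all endpoints.

**Corollary III.1.** Fix $\omega$, the shell, $x_0,x_1\in\mathcal O$ and $\eta>0$. There is $\sigma>0$ with the following property. Suppose that $W$ satisfies Assumption II.1, that $\omega$ is nondegenerate for $W$, and that the sum of the zonal terms of degree $l\ge3$ is bounded on $\mathcal K$ by $\sigma|w_{20}|$. Then, in the spatial problem, under (III.1) with $t_f\le\exp(\delta^{-1/21})$,

$$D(b_0,b_1)\le\liminf F_{\delta,\varepsilon}\le\limsup F_{\delta,\varepsilon}\le D(b_0,b_1)+\eta .$$

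*Proof.* Take any sequence of such potentials with $\sigma\to0$. Along a secular trajectory in $\overline{\mathcal O}$, the function $G^{-3}-3h^2G^{-5}$ varies by $O(\sigma)$. It is constant on no interval of $G$, so by compactness $G$ and $e$ vary by $o(1)$, uniformly.

Let $\mathcal O'$ and $H'$ correspond to a shell contained in the interior of $\mathcal K$. All states of $\mathcal O'$ are eventually safe. The proof of Proposition III.3, restricted to $\mathcal O'$, gives $U=V\circ\pi$ there, with $H'(b,\nabla V)\le1$.

By Lemma III.4 the functions $U$ are locally equi-Lipschitz, so a subsequence converges locally uniformly. The convex gradient constraint passes to the limit. As the smaller shell increases to $\mathcal K$, $H'$ increases to $H$. The limit is therefore given by a subsolution on $\mathcal D$, and its value at $x_1$ is at most $D(b_0,b_1)$. Together with (III.5) and Proposition III.1, this proves the claim. ∎

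## IV. Explicit Results

Throughout this section, Assumption II.1 holds and $\omega$ is nondegenerate.

### A. Inclined and polar orbits

A circular orbit of inclination $i<\pi/2$ has the same $(E,h)$ as the prograde equatorial ellipse with equal semi-major axis and $e=\sin i$. If that ellipse lies in the interior of the shell, Theorem III.1 shows that the cost of a transfer between the two tends to zero, whatever the zonal harmonics.

For polar orbits the distance can be computed in closed form.

**Proposition IV.1.** If $b_j=(E_j,0)$, then

$$D(b_0,b_1)=\Big|\int_{E_0}^{E_1}\frac{dE}{\sqrt{2E+2/r_*}}\Big|,\qquad r_*=\max\{\rho_{\min},\,2a-\rho_{\max}\}.$$

In particular, if $a_0,a_1\le(\rho_{\min}+\rho_{\max})/2$, then

$$D(b_0,b_1)=\Big|\sqrt{\frac2{\rho_{\min}}-\frac1{a_1}}-\sqrt{\frac2{\rho_{\min}}-\frac1{a_0}}\Big|. \tag{IV.1}$$

*Proof.* We have $r_*=a(1-e_*(a))\le a(1-\bar e)$. By (III.2), the functions $\pm\int(2E+2/r_*)^{-1/2}dE$ are subsolutions, which gives the lower bound. On the line $h=0$ we have $\bar e=e_*$, so $N(b,\alpha,\beta)\ge|\alpha|\sqrt{2E+2/r_*}$. Integrating the functions of Lemma III.1 along this line gives the upper bound. ∎

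Formula (IV.1) is the cost of a single impulse at the lowest permitted altitude, even when both orbits are circular and far above it. For the shell used in [1], with radii 1 km and 8.74 km, and for circular polar orbits of radii 3 km and 4.5 km, it is about 40% of the Hohmann cost. This is the exact limit if $J_2$ is the only zonal harmonic. By Corollary III.1 it is nearly attained if $J_2$ dominates the other zonal harmonics.

### B. Comparison with the Hohmann transfer

**Proposition IV.2.** Let $x_0,x_1\in\mathcal O$ lie on circular equatorial orbits of radii $a_0<a_1$, traversed in the same sense, and let $\Delta v_H$ be the cost of the Hohmann transfer. In the limit (III.1), in either problem and for arbitrary zonal harmonics,

$$\limsup F_{\delta,\varepsilon}(x_0,x_1;t_f)\le D^\pm(b_0,b_1)<\Delta v_H .$$

*Proof.* The first inequality follows from (III.5) and Proposition III.3 with $\mathcal B=\mathcal D^\pm$.

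By Lemma III.1 and (III.3), we can bound $D^\pm$ along any path in $\mathcal D^\pm$ made of two kinds of moves. An impulse $\xi$ contributes $|\xi|$. A change of $h$ at fixed $E$ contributes $\int\omega|dh|/N(b,1,-\omega)$.

Suppose that $b_0\ne b_s$. Raise the eccentricity to a small value $e$ at fixed $a=a_0$. This changes $h$ by $O(e^2)$ and so contributes $O(e^2)$. Then make a two-impulse tangential transfer from the periapsis to the outer circle. The two impulses add up to

$$\Delta(e)=\phi\big(a_0(1-e),a_1\big)-\sqrt{\frac{1+e}{a_0(1-e)}}+\frac1{\sqrt{a_1}},\qquad\phi(r,r')=\frac{\sqrt2\,(r'-r)}{\sqrt{rr'(r+r')}} .$$

We have $\Delta(0)=\Delta v_H$ and

$$\Delta'(0)=\frac{\Xi(a_1/a_0)-1}{\sqrt{a_0}},\qquad\Xi(y)=\sqrt{\frac y2}\,\frac{y+3}{(y+1)^{3/2}}.$$

The identity $2(y+1)^3-y(y+3)^2=(y-1)^2(y+2)$ shows that $\Xi(y)<1$ for $y\ne1$. The saving is of first order in $e$ and the extra cost is of second order, so $D^\pm<\Delta v_H$.

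If $b_0=b_s$, then $b_1\ne b_s$. In this case transfer to the apoapsis of the ellipse with elements $(a_1,e)$, and remove its eccentricity at fixed energy. The same calculation gives the derivative $(\Xi(a_0/a_1)-1)/\sqrt{a_1}<0$. ∎

About a spherical body the Hohmann transfer is optimal for $a_1/a_0<11.9$ [3]. For such orbits the propellant coordinate of the utopian point is therefore discontinuous at the spherical asteroid.

## V. Conclusion

Under the hypotheses of Theorem III.1, the long-horizon end of the Pareto front about a nearly spherical rotating asteroid is governed by a stationary HJB equation in two variables. The limit depends on the spin rate and the altitude constraints, and is independent of the shape.

The result is asymptotic and gives no rate. The flight time of our transfers depends on the strength of the resonances used and can be very long, so we make no quantitative claim for a particular asteroid. Two questions remain open in three dimensions. One is the exact limit when the relevant orbits are not safe. The other is the behaviour beyond exponentially long horizons, where Arnold diffusion may lower the cost further.

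## Appendix I. Proof of Lemma II.1

By Assumption II.1, the largest order present among the harmonics of degree at most $l$ increases at infinitely many degrees $l$. Fix such an $l$ and let $m\ge1$ be the new largest order. Then $w_{lm}\ne0$, no nonzero multiple of $m$ occurs in lower degree, and $\pm m$ are the only nonzero multiples in degree $l$.

Let $k\ge1$ be coprime to $m$. Define $\overline W$ for every semi-major axis as the average of $W$ over the circle $t\mapsto\Gamma_{(mt,-kt)}$. This definition does not involve $\omega$, and it agrees with Section II-C at the resonance. Only the Fourier modes proportional to $(k,m)$ survive the average. Hence, as $a\to\infty$,

$$\Sigma:=\langle\overline W^2\rangle-W_0^2=2|w_{lm}|^2a^{-2l-2}\big(|c(e,i,g)|^2+O(1/a)\big), \tag{A.1}$$

where $c$ is the $(k,m)$ Fourier coefficient of $(a/|q|)^{l+1}Y_{lm}$. This expansion can be differentiated in $e,i,g$. With $f$ the true anomaly and $r=|q|$, Kaula's expansion [15] reads

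$$c=\sum_{|j|\le l}F_j(i)\,X_{jk}(e)\,e^{\mathrm ijg},\qquad X_{jk}=\frac1{2\pi}\int_0^{2\pi}\Big(\frac ar\Big)^{l+1}e^{\mathrm i(jf-k\psi)}d\psi .$$

Here $F_j(i)$ is $Y_{lj}(e_x)$ times a matrix coefficient of the rotation through $i$ about $e_x$. That coefficient is not identically zero in $i$. Otherwise, by the Euler angle decomposition, a matrix coefficient of an irreducible representation would vanish on $SO(3)$. Since $Y_{l,\pm l}(e_x)\ne0$, we have $F_{\pm l}\not\equiv0$.

We claim that $X_{jk}\not\equiv0$ for all integers $k\ne0$ and $|j|\le l$. For $|j|<l$, integrate in $f$ and let $e\to1$. Then $\psi\to0$ for $|f|<\pi$, and

$$(1-e^2)^{l-1/2}X_{jk}\to\frac1{2\pi}\int_{-\pi}^{\pi}(1+\cos f)^{l-1}e^{\mathrm ijf}df=2^{1-l}\binom{2l-2}{l-1+j}>0 .$$

For $j=l$, write $e=2\beta/(1+\beta^2)$ and integrate in the eccentric anomaly. This shows that $X_{lk}$ is the coefficient of $y^{k-l}$ in

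$$(1+\beta^2)^l(1-\beta y)^{-2l}\exp\big(\tfrac12ke(y-y^{-1})\big).$$

For $k<l$, its leading term as $e\to0$ is $(-ke/2)^{l-k}/(l-k)!$. For $k\ge l$, it is $(e/2)^{k-l}$ times a Taylor coefficient of $(1-y)^{-2l}\exp(ky)$, which is positive. Finally, $X_{-l,k}=\overline{X_{l,-k}}$. This proves the claim.

In the spatial problem, the terms $j=\pm l$ are thus both present in $c$, so $\partial_g|c|^2\not\equiv0$. The leading term of $W_0$ as $a\to\infty$ is (II.2), which is independent of $g$ and not constant in $G$. By (A.1), the bracket $\{W_0,\Sigma\}=\{W_0,\langle\overline W^2\rangle\}$ is not identically zero.

In the planar problem, $l-m$ is even by symmetry, so $Y_{lm}(e_x)\ne0$. Then $|c|=|Y_{lm}(e_x)X_{\pm m,k}|$, and $\Sigma$ is not identically zero.

In either problem we have a nonzero analytic function of the elements on the connected domain where $e>0$ and $a(1-e)>R$. The values of $a$ at which it vanishes identically in the other elements form a discrete subset of $(R,\infty)$. The resonance lies at $a=(k/m\omega)^{2/3}$. For all but countably many $\omega$, it is therefore active whenever it meets $\mathcal O$. We discard these exceptional values for all the pairs $(k,m)$ considered, and the two values with $\omega^{-2/3}\in\{\rho_{\min},\rho_{\max}\}$.

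It remains to check that the fractions $k/m$ are dense in $(0,\infty)$. By inclusion and exclusion, an interval of length $\theta m$ contains at least $\theta\phi(m)-2\sqrt m$ integers coprime to $m$, where $\phi$ is now Euler's function. For fixed $\theta>0$ this is positive for large $m$. ∎

## Appendix II. Proof of Lemma III.1

By nondegeneracy, $b_s$ lies either in the domain or outside its closure. In the first case, compose $V$ with a 1-Lipschitz function that is uniformly close to the identity and constant near $V(b_s)$. The result is a subsolution that is constant near $b_s$. Away from $b_s$, $H$ is uniformly equivalent to the Euclidean norm. We may thus assume that $\nabla V$ is bounded.

There are smooth maps $\Theta_t$ that send the closure of the domain into its interior and tend to the identity in $C^1$ as $t\downarrow0$. The set $\mathcal D$ is a rectangle in the coordinates $(a,h/\sqrt a)$, and we contract it towards its centre. For $\mathcal D^\pm$, use the coordinates $a$ and $s=a^2-ah^2$, and write the radii of the shell as $a_c\pm w$. The closure is given by $|a-a_c|\le w$ and $0\le s\le(w-|a-a_c|)^2$, and we take

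$$\Theta_t(a,s)=\big(a_c+(1-t)(a-a_c),\ (1-t)^2s+t^3\big).$$

Let $V_1$ be a sufficiently fine mollification of $V\circ\Theta_t$. Since $\nabla V$ is bounded and $H$ is continuous and convex in the gradient, $H(b,\nabla V_1)\le1+o(1)$ on the closure. Moreover $V_1(b_j)\to V(b_j)$, and $V_1$ is still constant near $b_s$.

For the last assertion put $c=E-\omega h$. Along the arc $s=0$ we have $dc/dh=\pm n-\omega$, which vanishes only at $b_s$. Away from $b_s$, the pair $(c,s)$ therefore gives coordinates near the arc. Choose a smooth function $\chi$ that vanishes near $0$, equals $s$ for $s\ge s_1$, and satisfies $0\le\chi'\le1+\eta$. Replace $V_1(c,s)$ by $V_1(c,\chi(s))$. For small $s_1$ this changes nothing near $b_s$. Near the arc the new function depends locally on $c$ alone, as required.

As $s_1\to0$, the new gradient in the strip $0\le s\le s_1$ is

$$\chi'\,\nabla V_1+(1-\chi')\,\partial_cV_1\,\nabla c+o(1).$$

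The function $s\circ\pi$ has a minimum at the circular equatorial states, so $\partial_p(V_1\circ\pi)=\partial_cV_1\,v$ there. On the arc we thus have

$$H(b,\partial_cV_1\nabla c)=|\partial_cV_1||v|=N(b,\nabla V_1)\le1+\eta.$$

The new gradient satisfies $H\le(1+2\eta)(1+\eta)+o(1)$, and rescaling $\eta$ completes the proof. ∎

## Appendix III. Proof of Lemma III.2

### A. Spatial problem

We use the standard nonresonant normal form iteration (see [13]). It is written in terms of $\Gamma$, so that circular and equatorial orbits need no separate treatment. The exponents are not optimized.

Let $K=\lfloor\delta^{-1/20}\rfloor$ and $\nu(E)=(n,-\omega)$. In a compact interval of negative energies containing $E(\mathcal N)$, define

$$\mathcal G_j=\{E:|k\cdot\nu(E)|\ge jK^{-3}\text{ for all }k\in\mathbb Z^2,\ 0<|k|\le K\},\qquad j=1,2,3.$$

The complement of $\mathcal G_3$ has measure $O(1/K)$. The distance from $\mathcal G_2$ to the complement of $\mathcal G_1$ is at least $cK^{-4}$.

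Let $\mathcal A=\{x\in\mathcal N:E\in\mathcal G_1\}$ and

$$\mathcal A_{r,\sigma}=\{\Gamma_\varphi y:\ y\in\mathbb C^6,\ \operatorname{dist}(y,\mathcal A)<r,\ |\operatorname{Im}\varphi|\le\sigma\}.$$

Fix $\sigma>0$, independent of $\delta$, so small that $\Gamma$ and $W$ extend holomorphically to these sets with uniform bounds. For $r'<r\le K^{-5}$, the ball of radius $c(r-r')$ about a point of $\mathcal A_{r',\sigma}$ lies in $\mathcal A_{r,\sigma}$, because the maps $\Gamma_\varphi$ are uniformly locally invertible. The same holds with $0$ in place of $\sigma$. On these sets $|k\cdot\nu|\ge K^{-3}/2$ for $0<|k|\le K$.

Put $r_j=K^{-5}(1-j/(2K))$ for $0\le j\le K$. We construct real analytic symplectic maps $\Psi_j$ with

$$\mathcal J_\delta\circ\Psi_j=\mathcal J_0+Z_j+f_j+R_j\quad\text{on }\mathcal A_{r_j,0}.$$

Here $Z_j$ is $\Gamma$-invariant, the bounds $|Z_j|\le2C_0\delta$ and $|f_j|\le2^{-j}C_0\delta$ hold on $\mathcal A_{r_j,\sigma}$, and $|R_j|\le j\exp(-cK)$ on $\mathcal A_{r_j,0}$. We start with $\Psi_0=\mathrm{id}$, $f_0=\delta W$ and $Z_0=R_0=0$.

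Let $f_{j,k}$ be the Fourier components of $f_j$ under $\Gamma$, and set

$$T=\sum_{0<|k|\le K}f_{j,k},\qquad Q=\sum_{0<|k|\le K}\frac{f_{j,k}}{\mathrm i\,k\cdot\nu}.$$

Then $\{\mathcal J_0,Q\}=-T$. In supremum norms, $|T|\le CK^2|f_j|$ and $|Q|\le CK^5|f_j|$. By Cauchy's estimate, the Hamiltonian field of $Q$ is at most $CK^{11}|f_j|\ll K^{-6}$ on the intermediate domain. Its flow $\Upsilon^t$, $0\le t\le1$, therefore maps the domains with index $j+1$ into the intermediate ones. Define $\Psi_{j+1}=\Psi_j\circ\Upsilon^1$ and

$$\begin{aligned}Z_{j+1}&=Z_j+\langle f_j\rangle,\\ R_{j+1}&=R_j\circ\Upsilon^1+\sum_{|k|>K}f_{j,k},\\ f_{j+1}&=(Z_j+f_j)\circ\Upsilon^1-(Z_j+f_j)-\int_0^1(T\circ\Upsilon^t-T)\,dt .\end{aligned}$$

On $\mathcal A_{r_j,0}$ we have $|f_{j,k}|\le\exp(-\sigma|k|)|f_j|$, which gives the bound on $R_{j+1}$. A second use of Cauchy's estimate gives

$$|f_{j+1}|\le C\,(K^6\cdot K^2\delta)\,K^{11}|f_j|\le|f_j|/2 .$$

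This closes the induction.

The map $\Psi_K$ differs from the identity by $O(K^{-9})$, and its derivative differs from the identity by $O(K^{-4})$ on a slightly smaller domain. Thus $\tilde E=E\circ\Psi_K^{-1}$ is defined near $\mathcal A$. Since $E$ commutes with $\mathcal J_0+Z_K$,

$$\tilde E=E+O(K^{-9}),\qquad\partial_p\tilde E=p+O(K^{-4}),\qquad\{\tilde E,\mathcal J_\delta\}=O(\exp(-c'K)).$$

Choose a smooth function $\chi$ with $0\le\chi'\le1$, with $\chi'=1$ on $\mathcal G_3$ and $\chi'=0$ off $\mathcal G_2$, and with $\chi(E)=E+O(1/K)$. Set $E_\delta=\chi(\tilde E)$ on $\mathcal A$ and $E_\delta=\chi(E)$ on the rest of $\mathcal N$. The two definitions agree near the interface, since $K^{-9}\ll K^{-4}$. Off $\mathcal A$, the function $E_\delta$ is locally constant and we take $\theta=0$. On $\mathcal A$,

$$\dot E_\delta=\chi'(\tilde E)\big(\partial_p\tilde E\cdot u+\{\tilde E,\mathcal J_\delta\}\big),$$

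and we take $\theta=\chi'(\tilde E)$.

### B. Planar problem

We use the following form of Pöschel's theorem [14]. Let $H_0$ be a real analytic Hamiltonian depending on two actions, whose frequency map is a diffeomorphism on a neighbourhood of a compact action set. Fix a small $\gamma>0$. For a sufficiently small analytic perturbation of $H_0$, there are smooth angle-frequency coordinates $(\vartheta,\nu)$ over that set in which the equations of motion read $\dot\vartheta=\nu$, $\dot\nu=0$ at all points where

$$|k\cdot\nu|\ge\gamma|k|^{-2}\quad\text{for all }k\in\mathbb Z^2\setminus\{0\}.$$

For fixed $\gamma$, these coordinates tend in $C^1$ to the unperturbed ones as the perturbation tends to zero.

Away from circular orbits, $(L,h)$ are action variables for the planar problem. Following Poincaré, we apply the theorem to $\exp\mathcal J_\delta$, which has the same orbits as $\mathcal J_\delta$. The unperturbed frequency map

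$$(L,h)\mapsto\exp(\mathcal J_0)\,(L^{-3},-\omega)$$

is a diffeomorphism onto its image. Indeed, the ratio of its components determines $L$, and the second component then determines $h$.

Define $\tilde E$ from the perturbed frequency coordinates by $n(\tilde E)=-\omega\nu_1/\nu_2$. Then $\tilde E\to E$ in $C^1$ as $\delta\to0$. Let $\mathcal G$ be the closed set of energies with $|k_1n-k_2\omega|\ge C\gamma|k|^{-2}$ for all $k\ne0$. Here $C$ is chosen so that $\tilde E\in\mathcal G$ implies the Diophantine condition above. The complement of $\mathcal G$ in our energy interval has measure $O(\gamma)$, and $\{\tilde E,\mathcal J_\delta\}=0$ wherever $\tilde E\in\mathcal G$.

Let $\chi$ be a primitive of the indicator function of $\mathcal G$ with $\chi(E)=E+O(\gamma)$, and put $E_\delta=\chi(\tilde E)$. By the change of variables formula for absolutely continuous functions, along any trajectory

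$$\dot E_\delta=\mathbf 1_{\mathcal G}(\tilde E)\,\frac{d\tilde E}{dt}=\mathbf 1_{\mathcal G}(\tilde E)\,\partial_p\tilde E\cdot u$$

almost everywhere. Taking first $\gamma$ and then $\delta$ small proves the lemma with $r_\delta=0$. ∎
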